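# Pooling AMM Liquidity Without Splitting Small Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order sent to one of several Automated Market Makers (AMMs) pays more slippage than it would pay to a merged pool, and an AMM that quotes the merged pool's price can be drained. We show that this loss can be capped for all time if the AMMs follow a common rule on who executes each order. Consider $n$ two-asset pools of sizes $k_i$, whose curves have depth within a constant factor of constant product curves, and an unlimited adversarial sequence of orders of size at most $\delta$. If $\Lambda=\delta^2\sum_i k_i^{-1}/\sum_i k_i$ is small, every order can be executed by a single pool at exactly the merged price, without transfers, and no pool ever loses more than a fraction $O(\Lambda)$ of its liquidity. The constant does not depend on the number or sizes of the pools. This order of loss is optimal for $n\ge2$ constant product pools with $\delta\le\min_i k_i$. On any connected network of such pools, with prices in a compact set, every small order can be executed along one path at the price of optimal multi-path routing, with lifetime loss $O(\delta^2)$. For equal-weight geometric mean pools with three or more assets, a quadratic bound holds for small swaps, whereas basket orders defeat every rule.

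**Keywords:** Automated Market Makers (AMMs), Liquidity Fragmentation, Slippage, Order Routing, Impermanent Loss, Online Vector Balancing.

## 1 Introduction

Decentralized exchanges hold their inventory in liquidity pools and set prices with a formula. The best known is the Constant Product Market Maker (CPMM), which keeps the product of the two reserves fixed. Since anyone can open a pool, the same assets are usually traded in many of them. A trader must then either accept the slippage of one pool or pay to split her order among several.

Bagnulo, Hernando-Veciana and Smyrniotis (2025), henceforth BHS, ask whether separately owned pools can behave as one by reading each other's reserves. Their naive Global Market Maker (nGMM) lets every pool quote the price of the merged pool. They show that a cycle of orders then moves assets from one pool to another, and the cycle can be repeated. They conclude that, under their axioms, a pool that cannot be exploited never pays more than its own CPMM. Their Global Market Maker (GMM) therefore pays the smaller of the two quotes, and the depth of the other pools is lost to a trader who moves a pool away from the rest.

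We show that this depth can be recovered in full. Each pool accepts a *floor* slightly below its initial curve. Every order receives the merged price and is executed by one pool that stays above its floor. The question is whether such a pool always exists, since an adversary has unlimited time to push the pools down. We give four answers, assuming throughout that all pools follow the rule and that no liquidity is withdrawn.

1. **One pair of assets.** A suitable pool always exists if the floors allow a relative loss of order $\Lambda$, where $\Lambda$ is small (Theorem 1). The curves may differ, provided their depth is within a fixed factor of a CPMM's. For equal pools and orders of at most a fraction $\eta$ of one pool, $\Lambda=\eta^2$. The loss over a pool's whole life is thus of the order of the slippage on one order, however many pools there are.
2. **Optimality.** For two or more CPMMs, each at least as large as the orders, no assignment improves on the order $\Lambda$, even with knowledge of the future (Theorem 2).
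3. **Networks.** On any connected network of these pools, with prices in a compact set, a single path can give each small order the price of optimal multi-path routing, at a quadratic lifetime loss (Theorem 3).
4. **More assets per pool.** For equal-weight geometric mean pools, a quadratic bound holds for small swaps. With three or more assets and basket orders, no floor can be kept (Theorem 4).

The constant in Theorem 1 is large, and those in Theorems 3 and 4 are not explicit. For practical numbers of pools, the elementary Proposition 1 gives the better figure: about $n\eta^2/2$ for equal pools.

Section 2 reviews related work and Section 3 sets up the benchmark. Section 4 analyses our rule, and Section 5 derives its properties and extensions. Section 6 discusses implementation and Section 7 concludes.

## 2 Literature Review

One line of work treats fragmentation as a routing problem. Angeris et al. (2022) formulate optimal splitting as a convex program. Angeris et al. (2023) describe pools and their aggregates by value functions, which we also use, together with the liquidity profiles of Adams et al. (2021). Xi and Moallemi (2026) measure a routing shortfall of \$24 million on one Ethereum pair and attribute most of it to orders that use too few pools. We obtain the price of the optimal split without splitting.

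A second line changes the pools. Zhou, Qin and Gervais (2021) build routing and arbitrage into the swap. Devorsetz and Herlihy (2026) remove arbitrage by direct transfers between pools. Chen, Vaisman and Eyal (2024) design fees that lead traders to use a single shard, priced on its own reserves. BHS is the closest work, and we take from it the nGMM price and the observation that a pool gains from swaps that move it toward the others. Our floors relax the requirement that a pool's invariant never fall, called product preservation by Aanes et al. (2023). We show how small a relaxation suffices for full pooling.

Finally, assigning orders to pools is a problem of online vector balancing. For general vectors in the plane, an adaptive adversary forces the imbalance to grow like the square root of the number of steps (Spencer, 1977; see Bansal et al., 2020). Theorem 4(b) adapts that argument. The imbalance stays bounded when the vectors come from a finite set, as in the perceptron theorem (Block and Levin, 1970) and in Czerwiński et al. (2026). Lemma 3 is a variant of these results and, like the latter, uses chains of subspaces. Our orders have a continuum of directions, and we need the loss to be quadratic rather than linear in their size.

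## 3 Our Benchmark: The Merged Pool

Write the price of asset $X$ in units of $Y$ as $e^{2\theta}$. We measure the value of a bundle $R=(x,y)$ by
$$V_R(\theta)=\tfrac12\left(xe^{\theta}+ye^{-\theta}\right).$$

Pool $i\in I=\{1,\dots,n\}$ has a size $k_i>0$ and a measurable *liquidity profile* $L_i$ with $k_i\le L_i(\theta)\le\kappa k_i$, where $\kappa\geq1$ is fixed. Its curve consists of the reserves
$$R_i^*(\theta)=\left(\int_\theta^\infty L_i(s)e^{-s}\,ds,\ \int_{-\infty}^\theta L_i(s)e^{s}\,ds\right).$$
The CPMM $xy=k_i^2$ is the case $L_i\equiv k_i$. The point $R_i^*(\theta)$ minimizes value at $\theta$ over the curve, so a stand-alone pool arbitraged to $\theta$ is worth
$$B_i(\theta)=\tfrac12\int L_i(s)e^{-|\theta-s|}\,ds\ \ge\ k_i .$$
We have $V_R''=V_R$ and, almost everywhere, $B_i''=B_i-L_i$.

The *surplus* of reserves $R_i$ is $U_i(R_i)=\inf_\theta\,[V_{R_i}(\theta)-B_i(\theta)]$. For a CPMM it equals $\sqrt{x_iy_i}-k_i$. All pools start on their curves at a common price.

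**Definition.** Pool $i$ has *loss at most* $\lambda<1$ if $U_i\ge-\lambda k_i$ at all times. We call this bound its *floor*.

The *merged pool* has profile $\sum_iL_i$ and reserves $R=\sum_iR_i$. We write $U(R)$ for its surplus and put $k=\sum_ik_i$. An *order* is a change of reserves $d=\pm(\Delta x,-\Delta y)$ with $\Delta x,\Delta y>0$. Its *size* is $\sqrt{\Delta x\,\Delta y}$. For a CPMM, size divided by $k_i$ is close to $\Delta x/x_i$ when the order is small and priced near the pool's own price.

**Definition.** An order is *at the pooled price* if $U(R+d)=U(R)$. It is *admissible* if $U(R+d)\ge U(R)$.

For CPMMs the pooled price is the nGMM price. Admissible orders also include those that pay a fee on top of it. Orders arrive one at a time, and each may depend on everything that has happened before.

> **Toy example – Part 1: The drain.** This example is due to BHS. Two nGMM pools each hold 100 ETH and 400,000 UST. A trader sells 10 ETH to pool 1 for 38,095 UST and 10 ETH to pool 2 for 34,632 UST. She then returns the two sums, first to pool 1 and then to pool 2, and receives 10.95 and 9.05 ETH. Aggregate reserves are unchanged, but 0.95 ETH has moved from pool 1 to pool 2. Each repetition moves another 0.95 ETH.

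## 4 The Analysis of Floor Market Makers

**Definition.** A pool is *solvent* for an order if it respects its floor after executing the whole order. A *Floor Market Maker* (FMM) assigns each admissible order to one solvent pool and leaves the other pools untouched.

Fix $\lambda\le1/2$ and define the *slack* of pool $i$ by
$$E_i(\theta)=V_{R_i}(\theta)-B_i(\theta)+\lambda k_i .$$
The floor holds exactly when $E_i\ge0$ everywhere. Whatever the reserves,
$$(1-\lambda)k_i\le E_i''-E_i\le\kappa k_i. \tag{1}$$
A set in a subscript denotes a sum, as in $E_T=\sum_{i\in T}E_i$. We use (1) through the following form of Glaeser's inequality.

**Lemma 1.** *Let $E$ have a locally Lipschitz derivative and satisfy $0<a\le E''-E\le A$ almost everywhere. Put $h=E(0)$ and $g=E'(0)$.*

*(i) If $h\ge0$ and $g\ge-\sqrt{h(h+2a)}$, then $E\ge0$ on $[0,\infty)$. The mirror statement holds on $(-\infty,0]$.*

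*(ii) If $E\ge0$ everywhere, then $g^2\le h(h+2A)$, and the function $\alpha\ge0$ defined by $E=A(\cosh\alpha-1)$ is 1-Lipschitz.*

*Proof.* Variation of constants gives
$$(h+a)\cosh\theta+g\sinh\theta-a\ \le\ E(\theta)\ \le\ (h+A)\cosh\theta+g\sinh\theta-A .$$
For (i), write $h+a=a\cosh\beta$ with $\beta\geq 0$. For $\theta\ge0$ the left side is at least $a(\cosh(\theta-\beta)-1)$.

For (ii), put $\alpha_0=\alpha(0)$. The right side is nonnegative at $\theta=\pm\alpha_0$, so $|g|\le A\sinh\alpha_0=\sqrt{h(h+2A)}$. If $\alpha_0=0$, this holds because $0$ minimizes $E$. Hence $E(\theta)\le A(\cosh(\alpha_0+|\theta|)-1)$. The same argument applies at every base point. ∎

Suppose that all floors hold and that an admissible order $d$ of size $\hat\delta\le\delta$ arrives. Shift $\theta$ so that the order's execution price $\Delta y/\Delta x$ corresponds to $\theta=0$, and reflect $\theta$ if necessary. Neither operation affects (1). The pool that executes the order then adds to its slack the function
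$$D(\theta)=V_d(\theta)=-\hat\delta\sinh\theta .$$
Put $h_i=E_i(0)$ and $g_i=E_i'(0)$. Thus $h_i$ is the pool's slack at the execution price, and $g_i$ measures its excess holding of the asset that the trader buys.

By (1), $E_I$ is strongly convex. Admissibility gives $D\geq0$ at its minimizer, so the minimizer is nonpositive and
$$g_I\ge0. \tag{2}$$
Since $D\ge0$ on $(-\infty,0]$, Lemma 1(i) applied to $E_i+D$ gives
$$i\text{ insolvent}\quad\Longrightarrow\quad g_i<\delta-\sqrt{2(1-\lambda)k_ih_i}. \tag{3}$$

### 4.1 Individual Floors

**Proposition 1.** *Suppose that $\lambda\le1/2$ and*
$$\lambda(1-\lambda)\ \ge\ \frac{n^2\delta^2}{2k\min_ik_i}.$$
*Then every admissible order of size at most $\delta$ finds a solvent pool, whichever solvent pools executed the earlier orders.*

*Proof.* Admissible orders keep $U(R)\ge0$, so $h_I\ge\lambda k$. If no pool is solvent, summing (3) and using (2) gives $\sum_i\sqrt{2(1-\lambda)k_ih_i}<n\delta$. Hence
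$$\lambda k\le\Big(\sum_i\sqrt{h_i}\Big)^2<\frac{n^2\delta^2}{2(1-\lambda)\min_ik_i},$$
a contradiction. ∎

If the pools are far from balanced, one of them gains from the order. If they are nearly balanced, one of them has slack to spend, because the pooled price conserves total slack.

> **Toy example – Part 2: Floors.** The four orders of Part 1 have size below 650, so Proposition 1 applies with $\lambda=1.1\%$. Pool 1 cannot complete a third repetition. The trader can still repeat her orders forever at the same prices, but some are executed by the other pool.
>
> With ten such pools and orders of up to 1% of one pool, slippage falls from about 1% to about 0.1%. No pool ever loses more than about 0.05%.

### 4.2 Coalition Floors

For equal pools and $\eta=\delta/k_i$, Proposition 1 requires a loss of about $n\eta^2/2$. The factor $n$ appears because all the slack may collect in one pool. We remove it by giving each order to the richest solvent pool. Define
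$$\Lambda=\delta^2\,\frac{\sum_ik_i^{-1}}{k},\qquad \nu_i=\frac{k_i^{-1}}{\sum_jk_j^{-1}},\qquad m=32\kappa,\qquad \mu_i=\Big(1-\frac1{4m}\Big)\frac{k_i}{k}+\frac{\nu_i}{4m}.$$
The weights $\mu_i$ sum to one.

**Definition.** The *FMM with priorities* assigns each order to a solvent pool that maximizes $h_i/\mu_i$.

**Theorem 1.** *Let $\lambda=10^6\kappa^3\Lambda$ and suppose that $\lambda\le10^{-3}$. Under the FMM with priorities, every order in every sequence of admissible orders of size at most $\delta$ finds a solvent pool. Hence every pool has loss at most $\lambda$.*

*Proof.* Rescale so that $k=1$. Let $\psi(u)=\big(\max\{0,\,1-m(1-u)\}\big)^2$, a convex function on $[0,1]$. We show that the rule preserves a floor for every coalition of pools:
$$E_T(\theta)\ge\lambda\psi(\mu_T)\qquad\text{for all }T\subseteq I\text{ and all }\theta. \tag{4}$$
Initially $E_T\ge\lambda k_T$. Since $m(1-\mu_T)\ge1-k_T$, we have $\psi(\mu_T)\le k_T$, so (4) holds at the start.

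Assume (4) and consider an order. Put
$$A=1.01\kappa,\qquad \Gamma(\rho)=\sqrt{\rho(\rho+2A)},\qquad \rho_0=16m\Lambda,\qquad\Gamma_0=\Gamma(\rho_0).$$
Then $\kappa k_i\le A\mu_i$ and $\rho_0\mu_i\ge4\Lambda\nu_i=4\delta^2/k_i$. Together with Lemma 1(ii) and (3), these give three facts.

- (a) If $h_i\le\rho\mu_i$, then $|g_i|$ and $\sqrt{k_ih_i}$ are both at most $\Gamma(\rho)\mu_i$.
- (b) For every $i$, $\ 2\delta\le\sqrt{k_i\rho_0\mu_i}\le\Gamma_0\mu_i$.
- (c) If $i$ is insolvent, then $g_i<\delta-\sqrt{k_ih_i}$. If also $h_i\ge\rho_0\mu_i$, then $g_i<-\delta$.

*Step 1: some solvent pool has $h_i\ge\rho_0\mu_i$.* Suppose not. Then every pool satisfies $g_i+\sqrt{k_ih_i}\le2\Gamma_0\mu_i$, either by (a) or by (b) and (c). By (2),
$$\sum_i\sqrt{k_ih_i}\le2\Gamma_0 .$$
Let $T=\{i:h_i\le\lambda m\mu_i\}$ and $t=m(1-\mu_T)$. By (4) at $\theta=0$,
$$\sum_i\min\{h_i,\lambda m\mu_i\}=h_T+\lambda t\ \ge\ \lambda\big[(\max\{0,1-t\})^2+t\big]\ \ge\ \tfrac34\lambda .$$
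On the other hand,
$$\min\{h_i,\lambda m\mu_i\}\le\min\{h_i,\lambda mk_i\}+\tfrac14\lambda\nu_i\le\sqrt{\lambda m\,k_ih_i}+\tfrac14\lambda\nu_i .$$
Hence $\lambda/2\le2\Gamma_0\sqrt{\lambda m}$. Since $\rho_0\le\lambda\le10^{-3}$, we have $\Gamma_0^2\le3\kappa\rho_0$. Therefore
$$\lambda\le16m\Gamma_0^2\le768\,\kappa m^2\Lambda=786432\,\kappa^3\Lambda,$$
a contradiction.

Let $j$ be the selected pool, and put $\rho=h_j/\mu_j\ge\rho_0$ and $\Gamma=\Gamma(\rho)$. Write $\rho=A(\cosh\alpha-1)$ with $\alpha>0$, so that $\Gamma=A\sinh\alpha$.

Coalitions without $j$ are unaffected by the order. Suppose that (4) fails after the order for some $T\ni j$. Put $F=E_T+D$. Since $j$ is solvent, $F\ge0$, so $F$ is strongly convex. Let $\theta$ be its minimizer. Then
$$0\le F(\theta)<\lambda\psi(\mu_T).$$
This has three consequences. First, $\theta>0$, because $D(\theta)<0$. Second, $T\ne I$, by admissibility. Third, $1-\mu_T<1/m$, which implies $(1-\lambda)k_T\ge0.96$.

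*Step 2: the failure occurs close to the execution price.* The derivative of $F'(s)\cosh s-F(s)\sinh s$ is $(F''-F)\cosh s\ge0.96\cosh s$. Integrating from $0$ to $\theta$ and using (2),
$$0.96\sinh\theta\ \le\ -F'(0)\ =\ \hat\delta-g_T\ \le\ \delta+\sum_{i\notin T}g_i .$$
Let $S=\{i\notin T:h_i\le\rho\mu_i\}$. Any other pool outside $T$ is insolvent, by the choice of $j$, and has $g_i<-\delta$ by (c). If $S$ were empty, the right side would be negative. So $S\neq\emptyset$, and (b) gives $\delta\le\Gamma\mu_S/2$. Using (a) and $\mu_S<1/m$,
$$\sinh\theta\le1.6\,\Gamma\mu_S\le\tfrac1{19}\sinh\alpha. \tag{5}$$
In particular $\beta=\alpha-\theta$ is positive.

*Step 3: remove $j$ from $T$.* By (4) for $T\setminus\{j\}$ and the convexity of $\psi$,
$$E_j(\theta)+D(\theta)<\lambda\big[\psi(\mu_T)-\psi(\mu_T-\mu_j)\big]\le\lambda\psi'(\mu_T)\mu_j .$$
The function $E_j+D$ is nonnegative and equals $\rho\mu_j$ at $0$. Lemma 1(ii), with upper constant $A\mu_j$, bounds it below at $\theta$ by $A\mu_j(\cosh\beta-1)$. Thus
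$$\omega:=A(\cosh\beta-1)<\lambda\psi'(\mu_T)\le2m\lambda. \tag{6}$$

*Step 4: add $S$ to $T$.* The function $\psi$ is quadratic on $[\mu_T,1]$. By (4) for $T\cup S$ and Lemma 1(ii),
$$\lambda\big[\psi'(\mu_T)\mu_S+m^2\mu_S^2\big]<E_S(\theta)-D(\theta)\le A\mu_S\big(\cosh(\alpha+\theta)-1\big)+\tfrac12\Gamma\mu_S\sinh\theta .$$
Divide by $\mu_S$, subtract (6) and apply (5):
$$\lambda m^2\mu_S<2A\sinh\alpha\sinh\theta+\tfrac12\Gamma\sinh\theta=\tfrac52\Gamma\sinh\theta\le4\Gamma^2\mu_S .$$
So $\lambda m^2<4\Gamma^2$.

It remains to bound $\Gamma$. By (6), $\omega<0.064\kappa$, so $e^\beta<1.5$. We have $\sinh\alpha\le\sinh\beta+e^\beta\sinh\theta$, and (5) then gives $\sinh\alpha\le1.1\sinh\beta$. Therefore
$$\Gamma^2\le1.21\,\omega(\omega+2A)<6\kappa m\lambda .$$
It follows that $m<24\kappa$, which contradicts $m=32\kappa$. ∎

### 4.3 Optimality

**Theorem 2.** *Consider $n\ge2$ CPMMs with $\delta\le\min_ik_i$, and an infinite sequence of orders of size $\delta$ at the pooled price, all buying $X$. If some assignment of each order to one pool gives every pool loss at most $\lambda$, then $\lambda\ge\min\{1/2,\ \Lambda/3000\}$.*

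*Proof.* Rescale so that $k=1$, and assume $\lambda\le1/2$. After $t$ orders the merged price is $\theta_t=\theta_0+t\tau$, where $2\sinh(\tau/2)=\delta$. Since $\delta\le1/2$, we have $0.98\delta\le\tau\le\delta$.

Let $v_i(t)$ and $z_i(t)$ be the values of $V_{R_i}$ and $V_{R_i}'$ at $\theta_t$ at that time. The slacks $h_i(t)=v_i(t)-(1-\lambda)k_i$ are nonnegative and sum to $\lambda$. By Lemma 1(ii), $z_i^2\le h_i(h_i+2k_i)$.

Fix a pool with $k_i\le1/2$. Put $\ell_i=\delta^2/k_i\le k_i$ and $J=\lfloor1/(2k_i)\rfloor$. Then $J\ge1/(4k_i)$ and $J\tau\le1/2$. We claim that for every $t$,
$$\max\{h_i(t),\,h_i(t+J)\}\ge\ell_i/750 .$$
Otherwise $|z_i|<0.053\delta$ at both times, and $k_i/2\le v_i(t)\le1.01k_i$. Now
$$z_i(t+J)-z_i(t)\cosh J\tau=v_i(t)\sinh J\tau-\Sigma ,$$
where $\Sigma$ contains one term $\delta\cosh(\cdot)$ for each order that pool $i$ executes between the two times. So $\Sigma=0$ or $\Sigma\ge\delta$. The term $v_i(t)\sinh J\tau$ lies between $0.12\delta$ and $0.54\delta$. The right side thus has absolute value at least $0.12\delta$, while the left side has absolute value at most $0.113\delta$. This proves the claim.

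The lower limit of the time average of $h_i$ is therefore at least $\ell_i/1500$. At most one pool has $k_i>1/2$, and it has the smallest $\ell_i$. The other pools account for at least half of $\sum_i\ell_i=\Lambda$. Summing over them gives $\lambda\ge\Lambda/3000$. ∎

For CPMMs with $\delta\le\min_ik_i$ and $\Lambda\le10^{-9}$, Theorems 1 and 2 determine the least achievable loss up to a universal constant.

## 5 Properties of the FMM

### 5.1 Arbitrage, Sandwich Attacks and Impermanent Losses

**Corollary 1.** *Under the hypotheses of Proposition 1 or Theorem 1, suppose that all orders are at the pooled price and are assigned when they execute. Then:*

*(i) every sequence of orders has the same outcome for traders as it would against the merged pool;*

*(ii) at every time and every external price, each pool is worth at least $1-\lambda$ times its stand-alone value after arbitrage.*

*Proof.* Aggregate reserves stay on the merged curve, which gives (i). For (ii), $V_{R_i}\ge B_i-\lambda k_i\ge(1-\lambda)B_i$. ∎

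By (i), there is no arbitrage among the pools, and every sandwich attack earns exactly what it would earn against the merged pool. A larger order can be cut into consecutive pieces of size at most $\delta$ without changing its total price.

These results are consistent with the impossibility result of BHS. Their notion of non-exploitability forbids any loss, and it must hold whatever the other pools do. We allow a bounded loss and require a common rule.

### 5.2 Networks of Pools

Now let the assets be the vertices of a finite connected multigraph, whose edges are two-asset pools as in Section 3. Given a positive price vector $p$, define $\theta_e$ for a pool $e=(a,b)$ by $e^{2\theta_e}=p_a/p_b$. Let $R^*(p)$ be the sum of the reserves $R_e^*(\theta_e)$. The pools start at these reserves for some $p$.

An order from asset $s$ to asset $t$ is *at the pooled price* if it has the form
$$R^*(p')-R^*(p)=\Delta x\,\mathbf 1_s-\Delta y\,\mathbf 1_t ,$$
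where $p$ is the current price vector and $p'$ is the next one. Since $R^*(p')$ minimizes value at $p'$, this $\Delta y$ is the output of optimal routing over all paths of the balanced network.

An order is *executed along a path* if the first pool receives $\Delta x$, each pool passes a positive output to the next, and the last pool pays $\Delta y$.

**Theorem 3.** *Fix a network and a compact set $\Pi$ of positive price vectors. There are $C,\delta_0>0$ with the following property for all $\delta\le\delta_0$. Every sequence of orders at the pooled price, of size at most $\delta$ and with prices in $\Pi$, can be executed online, each order along one simple path, so that every pool has loss at most $C\delta^2$.*

A *block* is a maximal connected subgraph without a cut vertex. By Menger's theorem, any two vertex sets of a block with at least two elements each are joined by two vertex-disjoint paths. In particular, for distinct vertices $s,t$ of a block, every edge of the block lies on a simple $s$–$t$ path.

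**Lemma 2.** *Let $s\neq t$ be vertices of a block, and let $q$ be a nonzero circulation on it. Some simple path from $s$ to $t$ has $q\ge0$ on all its edges in the direction of travel, and $q>0$ on at least one.*

*Proof.* Orient the edges with $q\ne0$ so that $q>0$, and call the connected components of this subgraph *clusters*. Each cluster has at least two vertices. It is strongly connected, because $q$ decomposes into directed cycles.

Join $\{s,t\}$ to some cluster by two disjoint paths. Let $K$ be the first cluster on the path from $s$ that the path from $t$ also meets. Cut the paths at their first vertices $u\neq v$ in $K$. No other cluster meets both truncated paths.

Replace each oriented edge on them by a directed path in its cluster that runs in the required direction, and erase loops. This gives disjoint paths from $s$ to $u$ and from $v$ to $t$. They use oriented edges only forwards, and they meet $K$ only at $u$ and $v$. Join them by a directed path from $u$ to $v$ in $K$. ∎

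*Proof of Theorem 3.* Put $\lambda=C\delta^2$ with $\delta\le1/C$, so that $\lambda\le\delta$. Implied constants depend only on the network and $\Pi$, and not on $C$. We keep every pool above its floor, and we keep the total reserves of every block equal to their balanced total at the current price.

*Step 1: reduction to one block.* For any set of pools, the change $c$ in their total balanced reserves satisfies
$$p\cdot c\ge0\ge p'\cdot c. \tag{7}$$
For the whole network, this shows that $\Delta x$ and $\Delta y$ are comparable, so both are $O(\delta)$. It also shows that a change supported on one asset is zero.

Delete the edges of a block. The network falls into components, one for each vertex of the block. A component containing neither $s$ nor $t$ has a change supported on that vertex, and so has zero change. It follows that blocks off the chain from $s$ to $t$ have zero change. A block on the chain changes only at its entry and exit vertices, and these amounts cancel between consecutive blocks.

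By (7), each block on the chain receives a positive amount and pays a positive amount of no greater value at $p$. We may therefore consider one block and an order with $p_t\Delta y\le u:=p_s\Delta x=O(\delta)$.

*Step 2: imbalances almost form a circulation.* For $e=(a,b)$, put $h_e=E_e(\theta_e)$, $g_e=E_e'(\theta_e)$ and $\pi_e=\sqrt{p_ap_b}$. Valued at $p$, the deviations of the pool's two reserves from $R_e^*(\theta_e)$ are
$$\pi_e(h_e-\lambda k_e+g_e)\quad\text{and}\quad\pi_e(h_e-\lambda k_e-g_e).$$
For each asset these deviations sum to zero. Hence $\sum_e\pi_e(h_e-\lambda k_e)=0$. So every $h_e$ is $O(\lambda)$, and some pool $e^*$ has $h_{e^*}\ge\lambda k_{e^*}$. Moreover, the flow $q(a\to b)=-\pi_eg_e$ has divergence $O(\lambda)$, so it lies within $O(\lambda)$ of a circulation.

Let $\tilde\theta_e$ minimize $E_e$, and put $r(a\to b)=2(\tilde\theta_e-\theta_e)=-r(b\to a)$. Between $\theta_e$ and $\tilde\theta_e$ we have $0\le E_e\le h_e$. So (1) gives $q=c_er$ on each edge, with $c_e$ in a fixed compact subset of $(0,\infty)$. By Lemma 1(ii), $r=O(\sqrt\lambda)$.

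Write $r(P)$ for the sum of $r$ along a simple $s$–$t$ path $P$. By Lemma 2, $\max_Pr(P)>0$ whenever $q$ is a nonzero circulation. This maximum is continuous in $(c_e)$, and it is Lipschitz and positively homogeneous in $q$. By compactness, there is $\gamma>0$ such that
$$\max_Pr(P)\ge\gamma|q|-O(\lambda). \tag{8}$$

*Step 3: choice of the path.* Pool $e$ lies at the point $\tilde\theta_e$ of the curve with profile $L_e+U_e\ge k_e/2$. Trading along this curve leaves its surplus unchanged. Such a trade turns an input of value $w=O(\delta)$ into an output of value $w\exp(r-O(\delta))$.

Consequently, there is a constant $M$ such that a path with $r(P)\ge M\delta$ delivers value at least $u$. If such a path exists, use it, and let its last pool pay only $\Delta y$. No surplus falls.

Otherwise, (8) shows that $q$, $g$ and $r$ are $O(\delta)$. Choose a simple path through $e^*$. Let the pools before $e^*$ trade along their curves starting from $\Delta x$. Let the pools after it trade along their curves so as to deliver $\Delta y$. Then $e^*$ receives value at least $u-O(\delta^2)$ and pays value at most $u+O(\delta^2)$.

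Afterwards, $h_{e^*}\ge C\delta^2k_{e^*}-O(\delta^2)$ and $g_{e^*}=O(\delta)$. If $C$ is large enough, Lemma 1(i), applied on both sides of $\theta_{e^*}$, shows that $e^*$ respects its floor. ∎

### 5.3 Pools with More Than Two Assets

Let $n\ge2$ pools hold the same $N$ assets, with the geometric mean of the reserves as invariant. Pool $i$ starts with a fraction $w_i>0$ of each aggregate reserve. Its *loss* is the relative fall in its invariant.

An order at the pooled price multiplies the aggregate reserve of each asset $a$ by $e^{\tau_a}$, where $\sum_a\tau_a=0$. Its *size* is now $\max_a|\tau_a|$. It is a *swap* if only two of the $\tau_a$ are nonzero. If $s_{ia}$ is the share of asset $a$ held by pool $i$, then that pool's invariant is $\prod_a(s_{ia}/w_i)^{1/N}$ times its initial value.

**Theorem 4.** *(a) There are $C,\eta_0>0$, depending only on $N$ and $w$, such that every sequence of swaps of size at most $\eta\le\eta_0$ can be assigned online to single pools with loss at most $C\eta^2$.*

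*(b) If $N\ge3$ and general orders are allowed, then for every $\eta>0$ and $\lambda<1$, no online rule assigns all orders of size at most $\eta$ to single pools with loss at most $\lambda$.*

**Lemma 3.** *Let $H_1,\dots,H_M$ be subspaces of a Euclidean space, with orthogonal projections $P_j$. Let $b_0>0$ and $0<c\le1$. There is a bounded set $Z\ni0$ such that $z+v\in Z$ whenever $z\in Z$, $v\in H_j$, $|v|\le1$ and $\langle z,v\rangle\le(b_0-c|P_jz|)\,|v|$.*

*Proof.* Call any sum of the $H_j$, including $\{0\}$, a *flat*. There is $\gamma>0$ such that $|P_jy|\ge\gamma|y|$ for every flat $F$, every $j$ and every $y\in(F+H_j)\cap F^\perp$. Choose $0=t_0<t_1<\cdots$ with
$$c\gamma\sqrt{t_{l+1}^2-t_l^2}\ge b_0+2+2t_l .$$
Let $K$ be the term indexed by the dimension of the space, and put
$$Z=\{z:\ |P_{F^\perp}z|^2\le K^2-t_{\dim F}^2\ \text{ for every flat }F\}.$$

The point $y=z+v$ satisfies $\langle y,v\rangle\le(b_0+2-c|P_jy|)|v|$. Suppose that it violates the constraint of a flat $F$ of dimension $l$, and take $F=\{0\}$ if possible. Then $H_j\not\subseteq F$ and $|P_Fy|\le t_l$.

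The constraint of $F+H_j$ is unaffected by $v$. So the component of $y$ in $(F+H_j)\cap F^\perp$ has norm greater than $(t_{l+1}^2-t_l^2)^{1/2}$. For $y'=P_{F^\perp}y$ this gives
$$\langle y',v\rangle\le(b_0+2+2t_l-c|P_jy'|)\,|v|\le0 .$$
Hence $|P_{F^\perp}z|\ge|y'|$, which contradicts $z\in Z$. ∎

*Proof of Theorem 4.* (a) Let $H$ be the space of matrices $z$ with $\sum_az_{ia}=0$ and $\sum_iw_iz_{ia}=0$, with inner product $\sum_{i,a}w_iz_{ia}z'_{ia}$. Let $H_{ab}$ be the subspace supported on columns $a$ and $b$, with projection $P_{ab}$.

Put $\xi_{ia}=\log(s_{ia}/w_i)$ and $\lambda=C\eta^2\le\eta$. Starting from $z=0$, we maintain a matrix $z\in H$ such that
$$z\in C_1\eta Z\qquad\text{and}\qquad\sigma_{ia}:=\xi_{ia}-z_{ia}+\lambda\ge0 .$$
Summing the second condition over $a$ bounds each loss by $\lambda$. The constant $C_1$ and the set $Z$ are fixed below in terms of $w$ and $N$. We then take $C$ large, and finally $\eta_0$ small. Implied constants do not depend on $C$.

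Since $\sum_iw_ie^{\xi_{ia}}=1$, we have $\sum_iw_i\xi_{ia}\le0$. Thus $\sigma=O(\lambda)$ and $\xi=O(\eta)$. The same identity then gives $\sum_iw_i\xi_{ia}\ge-O(\eta^2)$. So every column of $\sigma$ has an entry of at least $\lambda/2$.

Consider a swap with $\tau_a=-\tau_b=\tau>0$, and put $\zeta_i=z_{ia}-z_{ib}$. If pool $i$ executes it, $\xi$ changes by $v^0\in H_{ab}$, where
$$v^0_{ja}=-v^0_{jb}=\tau\left(\mathbf 1_{j=i}/w_i-1\right),$$
up to errors $O(\eta\tau)$ in the entries $ia$ and $ib$ only. Note that $\langle z,v^0\rangle=\tau\zeta_i$. We choose $i$ as follows.

- If $\min_j\zeta_j\le-4\eta/\min_jw_j$, choose a minimizer. Then $s_{ib}-s_{ia}\ge2\eta\ge e^\tau-1$. The new product of these two shares is $(s_{ia}+e^\tau-1)(s_{ib}-1+e^{-\tau})\ge s_{ia}s_{ib}$.
- Otherwise, choose a pool with $\sigma_{ia}\ge\lambda/2$.

Add $v^0$ to $z$. In both cases $\sigma_{ia}+\sigma_{ib}\ge0$ afterwards, and the other entries of $\sigma$ are unchanged.

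Suppose that one of the two entries, say $\sigma_{ib}$, equals $-\epsilon<0$. Then $\epsilon=O(\eta\tau)$, and some $j\ne i$ has $\sigma_{jb}\ge\lambda/2$. Move $\epsilon$ from $z_{ib}$ to $z_{ia}$, and move $\epsilon w_i/w_j$ from $z_{ja}$ to $z_{jb}$. This restores $\sigma\ge0$.

The total change in $z$ is a vector $v=v^0+O(\eta\tau)$ in $H_{ab}$, and $|v|\le C_1\tau$ for some $C_1$ depending only on $w$. Since $\sum_jw_j\zeta_j=0$, we have $-\min_j\zeta_j\ge c_0|P_{ab}z|$ for some $c_0>0$ depending only on $w$. In the first case, $\langle z,v\rangle\le-\frac12c_0\tau|P_{ab}z|$. In the second, $|P_{ab}z|\le4\eta/(c_0\min_jw_j)$.

Either way, $z/(C_1\eta)$ and $v/(C_1\eta)$ satisfy the hypothesis of Lemma 3 with constants depending only on $w$. Taking $Z$ from that lemma completes the induction.

(b) Suppose that such a rule exists. Its floors keep every share above some $s_0>0$. Form two groups: pool 1, with shares $s_a$, and all the other pools, with shares $1-s_a$.

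Since $N\ge3$, there is an order of size $\eta$ with $\sum_a\tau_a/s_a=0$. Choose its sign so that $\sum_a\tau_a/(1-s_a)\le0$.

The group that does not execute the order keeps the product of its shares. If the executing group has shares $\tilde s_a$, the logarithm of their product changes by
$$\sum_a\log\Big(1+\frac{e^{\tau_a}-1}{\tilde s_a}\Big)\ \le\ \sum_a\frac{\tau_a}{\tilde s_a}-\frac{s_0e^{-\eta}}2\sum_a\tau_a^2 .$$
This holds because each summand has second derivative at most $-(1-\tilde s_a)e^{-\tau_a}$. Repeating the construction lowers $\sum_a\log\big(s_a(1-s_a)\big)$ by a fixed amount with every order, which contradicts the bound on the shares. ∎

## 6 Implementation of the FMM

The coalition floors appear only in the proof, and the contract never checks them. For CPMMs, it computes the nGMM price and makes one pass over the reserves. For an order that sells $\Delta x$, pool $i$ is solvent if $y_i>\Delta y$ and
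$$(x_i+\Delta x)(y_i-\Delta y)\ge(1-\lambda)^2k_i^2 .$$
Its priority is $h_i/\mu_i$, where
$$h_i=\frac{x_i\Delta y+y_i\Delta x}{2\sqrt{\Delta x\,\Delta y}}-(1-\lambda)k_i .$$
Under Proposition 1 priorities are unnecessary, and the trader may pick any solvent pool.

The rule reads the same reserves as the GMM and changes the reserves of one pool. BHS report about 102,000 gas for a plain swap, about 13,000 more to read one other pool, and under 5,000 for each further pool. These figures suggest that the rule is much cheaper than splitting an order among all pools, although we have not implemented it.

## 7 Conclusion

Separately owned pools can give small orders exactly the price of a merged pool, without splitting the orders and without rebalancing transfers. The cost to liquidity providers is quadratic in the largest order size and does not grow with time.

Three questions remain. The constant in Theorem 1 is probably far from the best one. We do not know how the optimal loss in Theorem 3 depends on the network, or whether the compact price range is needed. Finally, a deployed system would have to adjust its floors as pools join, leave or withdraw liquidity.
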